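\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dtv}{\operatorname{d}_{\rm TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{\left\|#1\right\|_1}
\newcommand{\hs}[1]{\left\|#1\right\|_{\rm HS}}
\newcommand{\un}[1]{\left\|#1\right\|_{\rm unif}}
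\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ev}[2]{\langle#1|#2|#1\rangle}
\allowdisplaybreaks

\title{Optimal adversarially robust quantum state learning\\ in logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tomography experiment should tolerate wrong outcomes, and it should run on short circuits. Aliakbarpour, Braverman, Chia and Liu showed that if an adversary rewrites a $\gamma$-fraction of the outcomes of non-adaptive single-copy measurements, a rank-$r$ state can be learned to trace-norm error $\tilde O(\gamma\sqrt r)$, and that $\Omega(\gamma\sqrt r)$ is unavoidable. Their algorithm and its successor use Haar-random bases or global designs, which need depth $\Omega(N)$ on a line of $N$ qubits.

We show that depth $O(\log N)$ is enough, at every rank and without ancillas. In dimension $d=2^N$, our algorithm has error $O(\gamma\sqrt r)$ with $O(dr/\gamma^2)$ copies. Both bounds are optimal and contain no logarithmic factor. A variant reaches the same error and depth in polynomial time, with more copies. The main ingredient is an ensemble of logarithmic-depth measurements that separates \emph{every} pair of states at least $1-\eta$ times as well as a Haar-random basis, for any fixed $\eta>0$.

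The depth is optimal too. We prove that at depth $D$ the best possible error is of order $\min\{1,\gamma\sqrt r\exp(N2^{-\Theta(D)})\}$. Thus constant depth makes tomography exponentially more fragile than the known lower bound suggests, while depth beyond $O(\log N)$ gains at most a constant factor.
\end{abstract}

\section{Introduction}

Quantum state tomography reconstructs an unknown state from measurements on its copies. In a laboratory some of the recorded outcomes are wrong, often for reasons that no noise model anticipates. Aliakbarpour, Braverman, Chia and Liu~\cite{ABCL25} modeled this by letting an adversary rewrite a $\gamma$-fraction of the outcomes. For rank-$r$ states in dimension $d$ they achieved error $\tilde O(\gamma\sqrt r)$ with $d^{O(\log(1/\gamma))}/\gamma^2$ copies, and proved a lower bound of $\Omega(\gamma\sqrt r)$. A follow-up~\cite{ABC25} brought the number of copies down to $\tilde O(dr/\gamma^2)$.

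Both algorithms place a heavy load on the device. They measure each copy in a Haar-random basis, or with a design of order $\log(1/\gamma)$ on all $N=\log_2 d$ qubits. Such bases are highly entangled, so on a line of qubits they require depth $\Omega(N)$. Deep circuits are themselves a source of wrong outcomes. For uncorrupted data, logarithmic-depth Clifford circuits already give nearly optimal tomography~\cite{CK25}. But Clifford measurements are not robust: at full rank their error is of order at least $\gamma d$, in place of $\gamma\sqrt d$ (Remark~\ref{rem:clifford}). This leads to our question.
\begin{center}
\fbox{How deep must the measurement circuits be for tomography to be optimally robust?}
\end{center}
We answer it for every rank, and describe how the error grows when less depth is available.

\subsection{Adversarial corruption model with bounded-depth measurements}

We work in the model of~\cite{ABCL25}. The unknown state $\rho$ has $N\ge2$ qubits and rank at most $r$, and $d=2^N$. A \emph{non-adaptive} algorithm uses a random seed to fix measurements $\cM_1,\dots,\cM_n$, one for each of $n$ copies.

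\begin{definition}[$\gamma$-corruption~\cite{ABCL25}]
An adversary who knows the state, the seed and all $n$ outcomes replaces at most $\gamma n$ outcomes by values of its choice. The algorithm receives only the modified list.
\end{definition}

\begin{description}
\item[Tomography.] An algorithm has error $\eps$ if, for every such $\rho$ and every adversary, its output satisfies $\tn{\hat\rho-\rho}\le\eps$ with probability at least $0.99$.
\item[Testing.] For a known state $\rho_0$, an algorithm has error $\eps$ if it tells $\rho=\rho_0$ from $\tn{\rho-\rho_0}>\eps$ with probability at least $0.8$ against every adversary. Here $\rho$ may have any rank.
\end{description}

\paragraph{Depth.} The qubits lie on a line. A \emph{depth-$D$ measurement} applies $D$ layers of disjoint one-qubit and nearest-neighbor two-qubit gates, and then reads all qubits in the computational basis.

Our lower bound covers a larger class. A vector has \emph{bond dimension} at most $\chi$ if its Schmidt rank is at most $\chi$ across each of the $N-1$ cuts of the line. A POVM has bond dimension at most $\chi$ if each of its elements is a nonnegative combination of projectors onto such vectors. A depth-$D$ measurement has bond dimension at most $4^D$. Indeed, when a basis vector is pulled back through the circuit, at most $D$ gates cross a given cut, and each multiplies the Schmidt rank by at most $4$. The same count allows product-state ancillas along the line, mid-circuit single-qubit measurements, and unlimited classical feed-forward within a copy.

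\subsection{Results}

Throughout, $C$ and $c$ denote positive absolute constants, and
\[
\beta_r=\binom{2r}{r}4^{-r},\qquad\text{so that}\qquad \beta_r\ge\frac1{2\sqrt r}\quad\text{and}\quad\beta_r\sim\frac1{\sqrt{\pi r}}.
\]

\begin{theorem}\label{thm:main}
Fix $\eta>0$. There is a non-adaptive algorithm with measurements of depth $O_\eta(\log N)$ such that, for every state $\rho$ of rank at most $r$ and under $\gamma$-corruption, with probability at least $1-\delta$,
\[
\tn{\hat\rho-\rho}\le\frac{4+\eta}{\beta_r}\left(\gamma+C\sqrt{\frac{dr+\log(1/\delta)}{n}}\right).
\]
In particular, $n=O(dr/\gamma^2)$ copies give error $O(\gamma\sqrt r)$. The distribution of the circuits depends only on $N$ and $\eta$, and the estimator does not need to know $\gamma$.
\end{theorem}

Neither term can be improved by more than a constant factor, at any depth. For the second term this follows from the $\Omega(dr^2/\eps^2)$ copy lower bound for uncorrupted data~\cite{LN25,NZ26}. For the first it follows from~\cite{ABCL25}. When $2r\le d$, even the coefficient of $\gamma$ is within a factor $2.2$ of the best possible for small $\eta$ (Proposition~\ref{prop:constant}).

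Our second result shows that shallower circuits lose an exponential factor on top of $\sqrt r$.

\begin{theorem}\label{thm:lower}
Let $1\le r\le d$. Under $\gamma$-corruption, with any number of copies, every non-adaptive tomography algorithm whose measurements have bond dimension at most $\chi$ has error at least
\[
\min\left\{1,\ \frac{\gamma\sqrt r}{6}\exp\left(\frac{N}{48\chi^4}\right)\right\}.
\]
The bound with $r=d$ also holds for testing against $\rho_0=\eye/d$.
\end{theorem}

We match this at every depth, up to the constants in the exponent.

\begin{theorem}\label{thm:tradeoff}
For $D\ge1$, let $\eps_D^*$ be the infimum of the errors of non-adaptive tomography algorithms that use depth-$D$ measurements and any number of copies. Then
\[
\min\left\{1,\ \tfrac16\,\gamma\sqrt r\,\exp\left(\tfrac1{48}N2^{-8D}\right)\right\}\le\eps_D^*\le\min\left\{2,\ 30\,\gamma\sqrt r\,\exp\left(CN2^{-cD}\right)\right\}.
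\]
Hence, at every rank, depth $\Theta(\log N)$ is necessary and sufficient for error $O(\gamma\sqrt r)$ at all corruption levels.
\end{theorem}

\paragraph{Why is logarithmic depth enough?} For a distribution $\mu$ over unitaries and a Hermitian matrix $\Delta$, let
\[
\|\Delta\|_\mu=\E_{U\sim\mu}\sum_{x\in\{0,1\}^N}\left|\ev{x}{U\Delta U^\dagger}\right|.
\]
We write $\un\Delta$ when $\mu$ is the Haar measure. To confuse $\rho$ with $\sigma$, an adversary must change a fraction of the outcomes proportional to $\|\rho-\sigma\|_\mu$. So we need only a \emph{lower} bound on this norm. Shallow circuits can satisfy it even though some of their moments are far from the Haar values.

\begin{theorem}\label{thm:norm}
\leavevmode
\begin{enumerate}
\item[(a)] For every $D\ge1$ there is a distribution $\mu$ over depth-$D$ circuits such that $\|\Delta\|_\mu\ge\frac15\exp(-CN2^{-cD})\hs\Delta$ for all traceless Hermitian $\Delta$.
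\item[(b)] For every $\eta\in(0,1)$ there is a distribution $\mu$ over circuits of depth $O_\eta(\log N)$ such that $\|\Delta\|_\mu\ge(1-\eta)\un\Delta$ for all traceless Hermitian $\Delta$.
\end{enumerate}
\end{theorem}

\paragraph{Running time.} The estimator of Theorem~\ref{thm:main} is a search that we do not know how to perform efficiently. The estimator of~\cite{ABC25} likewise takes exponential time. Theorem~\ref{thm:poly} gives a $\mathrm{poly}(d,1/\gamma)$-time algorithm with error $O(\gamma\sqrt r)$ and depth $O(\log N)$, which uses a factor $O(d\log d)$ more copies. We leave open whether that factor can be removed at this depth. The constants in our depth bounds are large and have not been optimized.

\paragraph{Quantum state testing.} The same circuits test against any rank-$r$ target with error $O(\gamma\sqrt r)$. See Section~\ref{sec:testing}.

\subsection{Related work}

\paragraph{Robust quantum state learning.} The closest results are those of~\cite{ABCL25,ABC25}. Both estimate moments of the outcome distribution robustly, which costs a factor $\log(1/\gamma)$ in the error. Our lower bounds use the coupling adversary of~\cite{ABCL25}, with a different family of hard states.

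\paragraph{Distinguishability norms.} Ambainis and Emerson~\cite{AE07} and Matthews, Wehner and Winter~\cite{MWW09} used Berger's fourth moment method~\cite{Ber97} to prove $\|\Delta\|_\mu\ge\frac13\hs\Delta$ for $4$-designs. Lancien and Winter~\cite{LW13} treated tensor products of $4$-designs by bounding permutation traces with norms of marginals, and we use an estimate of the same kind. Their constant decays exponentially with the number of factors. Kueng, Zhu and Gross~\cite{KZG16} studied Clifford measurements.

\paragraph{Shallow circuits.} Two layers of small random blocks form approximate designs in logarithmic depth~\cite{SHH25,LL24}. Our circuits adapt this architecture, and Section~\ref{sec:overview-upper} explains why the design property alone does not suffice for our proof. Tomography with shallow Clifford circuits and uncorrupted data is studied in~\cite{CK25,COK26,Zha26}. Du, Cheng and Ma~\cite{DCM26} showed that an accurate approximate design can be reweighted into an exact one. We use this for our blocks.

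Du et al.~\cite{DCY26} found a critical measurement depth below which certain orthogonal states are exponentially hard to distinguish, and above which randomized measurements succeed. Data hiding of this kind already forces a large robust error, so the existence of a depth threshold is due to them. For tomography at all ranks we need the hiding factor to \emph{multiply} $\sqrt r$, which may itself be exponential in $N$. Theorem~\ref{thm:lower} proves this.

\paragraph{Classical estimation.} Our post-processing uses established methods. The first estimator is Yatracos's minimum distance estimator~\cite{Yat85}, and the robustness of such estimators goes back to~\cite{DL88}. The second follows work on recovering low-rank positive matrices from rank-one measurements~\cite{KRT17,KKRT16}. The new ingredients are Theorem~\ref{thm:norm} and the construction behind Theorem~\ref{thm:lower}.

\section{Technical overview}

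\subsection{Lower bound}

The two hard states differ by a multiple of $W+W^\dagger$, where $W$ is a random partial isometry of rank about $r$. For a measurement vector $\ket w$ we must bound $\E|\ev wW|$. Bounding it by the root mean square yields $\gamma\sqrt r$, and we show that this step loses a large factor when $\ket w$ has small bond dimension.

We take $W$ to be a tensor product over groups of $O(\chi^2)$ qubits and contract it with $\proj w$ one group at a time. Each intermediate result lies in a space of real dimension at most $2\chi^2$. We arrange for it to depend linearly on a random unit vector of twice that dimension. Its norm must then fluctuate, so its mean is below its root mean square by a factor $1-\Omega(\chi^{-2})$. These factors multiply over about $N/\chi^2$ groups.

\subsection{Tomography algorithm}\label{sec:overview-upper}

\paragraph{Reduction to a norm inequality.} Minimum distance estimation finds $\hat\rho$ with $\|\hat\rho-\rho\|_\mu=O(\gamma+\sqrt{dr/n})$ for any $\mu$. It remains to prove Theorem~\ref{thm:norm}. We have $\|\Delta\|_\mu=\E|f|$, where $f=d\ev v\Delta$ and $\ket v$ is a uniformly chosen vector of the random basis. H\"older's inequality gives
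\begin{equation}\label{eq:berger}
\E|f|\ge(\E f^2)^{3/2}/(\E f^4)^{1/2}.
\end{equation}

\paragraph{The obstacle.} A design with relative error $\epsilon$ controls $\E f^4$ up to an additive $O(\epsilon\tn\Delta^4)$, which can be of order $\epsilon r^2\hs\Delta^4$. Used as a black box, it therefore needs depth of order $\log(Nr)$, which is linear in $N$ when $r=d^{\Omega(1)}$. The difficulty comes from operators that alternate between traceless factors and long stretches of the identity. For a shallow circuit, $f$ is then a product of many independent variables, and $\E f^4$ is far larger than $(\E f^2)^2$.

\paragraph{Random cuts and an extremal marginal.} Such operators have large marginals, and we design the circuit to detect them. We scramble blocks of $O(\log N)$ qubits and join neighboring blocks by Bell measurements, but omit each joint with a small probability $p$. For the analysis we choose a set $T$ of blocks that maximizes
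\[
(p/12)^{|\partial T|}\hs{\Tr_T\Delta},
\]
where $\partial T$ is the boundary of $T$. With probability about $p^{|\partial T|}$ the circuit is cut exactly along $\partial T$, and it then measures $\Tr_T\Delta$. Maximality has two consequences. The norm of $\Tr_T\Delta$ is large enough to pay for the rarity of this event. Also, $\Tr_T\Delta$ has no large marginals of its own, so its moments can be controlled by a domain-wall expansion of the kind used for random circuits~\cite{HJ19}.

\section{Preliminaries}

\subsection{Measurements and norms}

For a POVM $\cM=\{M_x\}$ let $\|\Delta\|_\cM=\sum_x|\Tr[M_x\Delta]|$, with an integral for continuous outcomes. The outcome distributions of $\rho$ and $\sigma$ have total variation distance $\frac12\|\rho-\sigma\|_\cM$.

If $\rho$ has rank at most $r$ and $\sigma$ is any state, then $\sigma-\rho$ is positive semidefinite on $\ker\rho$. So it has at most $r$ negative eigenvalues, and since it is traceless,
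\begin{equation}\label{eq:cone}
\tn{\sigma-\rho}\le2\sqrt r\hs{\sigma-\rho}.
\end{equation}

\subsection{Permutations}

For $\pi$ in the symmetric group $\cS_t$, let $P_\pi$ permute $t$ tensor factors. Let $\dist(\pi,\sigma)$ be the least number of transpositions whose product is $\pi^{-1}\sigma$. This is a metric. Define the symmetric $t!\times t!$ matrix $G_Q(\pi,\sigma)=Q^{-\dist(\pi,\sigma)}$. On $(\C^Q)^{\otimes t}$ we have $\Tr[P_\pi^\dagger P_\sigma]=Q^tG_Q(\pi,\sigma)$. By Schur--Weyl duality, the Haar twirl is the orthogonal projection onto the span of the $P_\pi$. Hence, whenever $G_Q$ is invertible,
\begin{equation}\label{eq:twirl}
\E_V\,V^{\otimes t}Y(V^\dagger)^{\otimes t}=Q^{-t}\sum_{\pi,\sigma}G_Q^{-1}(\pi,\sigma)\Tr[P_\sigma^\dagger Y]\,P_\pi .
\end{equation}
An \emph{exact $t$-design} is a distribution over unitaries whose $t$-fold twirl equals the Haar twirl.

\begin{lemma}[cf.~\cite{LW13}]\label{lem:contract}
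Let $X$ act on a tensor product of systems indexed by $j\in S$, and let $P_{\vec\pi}$ permute $t$ copies of system $j$ by $\pi_j$. With $T_a=\{j:\pi_j(a)=a\}$,
\[
\left|\Tr[P_{\vec\pi}X^{\otimes t}]\right|\le\prod_{a=1}^t\hs{\Tr_{T_a}X}.
\]
\end{lemma}
\begin{proof}
The trace is a full contraction of $t$ copies of $X$. The contractions within copy $a$ produce $\Tr_{T_a}X$, and every remaining index joins two different copies. Merge the tensors one at a time, always contracting all shared indices. By Cauchy--Schwarz, the Euclidean norm of a merged tensor is at most the product of the two norms.
\end{proof}

\subsection{Haar measure}

Let $\Delta$ be traceless and Hermitian, let $g\in\C^d$ be a standard complex Gaussian vector, and put $Z_\Delta=\ev g\Delta$. The direction of $g$ is uniform and independent of its length, and $\E\|g\|^2=d$. This and Wick's formula give
\begin{equation}\label{eq:gauss}
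\un\Delta=\E|Z_\Delta|,\qquad\E Z_\Delta^t=\sum_{\pi\in\cS_t}\Tr[P_\pi\Delta^{\otimes t}].
\end{equation}
Thus $\E Z_\Delta^2=\hs\Delta^2$, $\E Z_\Delta^4\le9\hs\Delta^4$ and $|\E Z_\Delta^t|\le t!\hs\Delta^t$. By \eqref{eq:berger} and Cauchy--Schwarz,
\begin{equation}\label{eq:AE}
\tfrac13\hs\Delta\le\un\Delta\le\hs\Delta .
\end{equation}
The bound $\|\Delta\|_\mu\ge\frac13\hs\Delta$ also holds for every exact $4$-design $\mu$ on $\C^d$~\cite{AE07,MWW09}. The next lemma is a symmetrization argument in the style of~\cite{MWW09}.

\begin{lemma}\label{lem:flat}
If a traceless Hermitian $\Delta$ has at most $r$ positive and at most $r$ negative eigenvalues, then $\un\Delta\ge\beta_r\tn\Delta$. Equality holds if the nonzero eigenvalues are $1$ and $-1$, each with multiplicity $r$.
\end{lemma}
\begin{proof}
The variable $Z_\Delta$ is distributed as $\sum_{i\le r}(a_iE_i-b_iE_i')$. Here $E_i,E_i'$ are independent unit exponentials, $a_i,b_i\ge0$, and $\sum a_i=\sum b_i=\tn\Delta/2$. Its absolute mean is convex in $(a,b)$ and invariant under permuting $a$ or $b$. It is therefore at least $\frac{\tn\Delta}{2r}\E|\sum E_i-\sum E_i'|$, with equality in the stated case. The total $\sum(E_i+E_i')$ has mean $2r$. It is independent of the ratio $z=\sum(E_i-E_i')/\sum(E_i+E_i')$, whose density on $[-1,1]$ is proportional to $(1-z^2)^{r-1}$. Integration gives $\E|z|=\Gamma(r+\frac12)/(\sqrt\pi\,r!)=\beta_r$.
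\end{proof}

\begin{lemma}\label{lem:moments-abs}
For every $\alpha>0$ there is an integer $t\ge4$ with the following property. If real random variables $Y,Z$ satisfy $|\E Z^i|\le i!$ for all $i$ and $|\E Y^i-\E Z^i|\le1/t$ for $i\le t$, then $\E|Y|\ge\E|Z|-\alpha$.
\end{lemma}
\begin{proof}
Otherwise take a counterexample $(Y_t,Z_t)$ for every $t$. Along a subsequence, the $i$th moments of both variables converge, for each $i$, to a common limit of absolute value at most $i!$. Such moments determine a unique law, so both sequences converge to it in distribution~\cite[Theorems 30.1 and 30.2]{Bil95}. The second moments are bounded, so $\E|Y_t|$ and $\E|Z_t|$ have the same limit. This is a contradiction.
\end{proof}

\section{Lower bound}

We first reduce Theorem~\ref{thm:lower} to a bound on total variation distance, and then construct the hard states.

\subsection{Robust lower bounds via coupling}

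The following is a two-sided form of the coupling argument of~\cite{ABCL25}.

\begin{lemma}\label{lem:couple}
Fix a non-adaptive algorithm and states $\rho,\sigma$ with $\frac1{2n}\sum_i\E\|\rho-\sigma\|_{\cM_i}\le\zeta$, where the expectation is over the seed. There are adversaries for $\rho$ and $\sigma$ under which the two joint laws of the seed and the corrupted outcomes have total variation distance at most
\[
\frac{\zeta n}{2\lfloor\gamma n\rfloor+1}\le\frac\zeta\gamma .
\]
\end{lemma}
\begin{proof}
Given the seed, couple the outcome strings $X$ of $\rho$ and $Y$ of $\sigma$ maximally in each coordinate. They differ in at most $\zeta n$ positions on average. When they differ in at most $2\lfloor\gamma n\rfloor$ positions, fix a string $Z(X,Y)$ within Hamming distance $\lfloor\gamma n\rfloor$ of both. Each adversary samples the other string from its conditional law. It outputs $Z(X,Y)$ if this is defined, and changes nothing otherwise. Markov's inequality bounds the probability that $Z(X,Y)$ is undefined.
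\end{proof}

We apply this to the following states. Let $A,B:\C^s\to\C^d$ be isometries with $A^\dagger B=0$, and let $W=AB^\dagger$. The nonzero eigenvalues of $W+W^\dagger$ are $\pm1$, each with multiplicity $s$. For $\tau=\sin2\varphi\in[0,1]$, define the rank-$s$ states
\begin{equation}\label{eq:hard}
\rho_\pm=\frac1s(A\cos\varphi\pm B\sin\varphi)(A\cos\varphi\pm B\sin\varphi)^\dagger,\qquad\rho_+-\rho_-=\frac\tau s(W+W^\dagger).
\end{equation}
They satisfy $\tn{\rho_+-\rho_-}=2\tau$. If an algorithm has error less than $\tau$, the laws of its inputs under $\rho_+$ and $\rho_-$ must be at total variation distance at least $0.98$.

\subsection{Lower bound construction and distance upper bound}

\begin{lemma}\label{lem:sphere}
Let $u$ be uniform on the unit sphere of $\R^{2h}$, and let $L$ be a real-linear map of rank at most $h$ into a Euclidean space. Then
\[
\E\|Lu\|\le\left(1-\frac1{8(h+1)}\right)\sqrt{\E\|Lu\|^2}.
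\]
\end{lemma}
\begin{proof}
By rotation invariance we may assume $\|Lu\|^2=\sum_{i\le h}a_iu_i^2$ with $a_i\ge0$. Let $\bar a$ be the average of the $a_i$, so that $\E\|Lu\|^2=\bar a/2$. The quantity $\E\|Lu\|$ is concave and symmetric in $a$. Hence it is at most $\sqrt{\bar a/2}\;\E\sqrt{1+z}$, where $z=2\sum_{i\le h}u_i^2-1$. Since $\sum_{i\le h}u_i^2\sim\mathrm{Beta}(h/2,h/2)$, the variable $z$ is symmetric and $\E z^2=1/(h+1)$. Finally, $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$ on $[-1,1]$.
\end{proof}

\begin{definition}\label{def:W}
Let $s\le d/2$ be a power of two, $h=2\chi^2$ and $J=\lfloor(N-1)/h\rfloor$. Split the first $N-1$ qubits into $J$ consecutive groups of $h$ qubits and one further, possibly empty, group. Let $Q_1,\dots,Q_{J+1}$ be their dimensions. Fix isometries $F_j:\C^{s_j}\to\C^{Q_j}$ with $\prod_js_j=s$.

On $h$ qubits there are $2h$ pairwise anticommuting Hermitian Pauli operators $c_1,\dots,c_{2h}$ (the Jordan--Wigner operators). Thus $\sum_iu_ic_i$ is unitary for every real unit vector $u$. For $j\le J$ let $\Gamma_j=\sum_iu^{(j)}_ic_i$ with $u^{(j)}$ uniform on the sphere, and let $\Gamma_{J+1}=\eye$. Let $P_j,P_j'$ be uniformly random Pauli operators on group $j$. All choices are independent. Set
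\[
A=\Big(\bigotimes_j\Gamma_jP_jF_j\Big)\otimes\ket0,\qquad B=\Big(\bigotimes_jP_j'F_j\Big)\otimes\ket1 .
\]
Then $W=AB^\dagger=(\bigotimes_jW_j)\otimes\ket0\bra1$, where $W_j=\Gamma_jP_jF_jF_j^\dagger P_j'$.
\end{definition}

\begin{lemma}\label{lem:hide}
Let $\kappa=\exp\big(\frac1{24}-\frac N{48\chi^4}\big)$. Every POVM $\cM$ of bond dimension at most $\chi$ satisfies $\E\|W+W^\dagger\|_\cM\le4\kappa\sqrt s$.
\end{lemma}
\begin{proof}
Decompose the elements of $\cM$ into projectors onto unit vectors $\ket w$ of bond dimension at most $\chi$. The weights sum to $d$. So it suffices to show $\E|\ev wW|\le2\kappa\sqrt s/d$ for each such vector.

Let $Y_0=\proj w$ and $Y_j=\Tr_j[(W_j\otimes\eye)Y_{j-1}]$, an operator on the qubits to the right of group $j$. Then $|\ev wW|\le\hs{Y_{J+1}}$.

For a uniformly random Pauli operator $P$ in dimension $Q$ and any matrix $M$, we have $\E|\Tr[PM]|^2=\hs M^2/Q$ and $\E\,PMP=\Tr[M]\eye/Q$. Apply the first identity to $P_j'$ and the second to $P_j$. This gives $\E|\Tr[W_jM]|^2=s_j\hs M^2/Q_j^2$. Each entry of $Y_j$ has the form $\Tr[W_jM]$ for a $Q_j\times Q_j$ submatrix $M$ of $Y_{j-1}$, and these submatrices partition $Y_{j-1}$. Hence
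\begin{equation}\label{eq:iso}
\E\left[\hs{Y_j}^2\,\middle|\,Y_{j-1}\right]=\frac{s_j}{Q_j^2}\hs{Y_{j-1}}^2 .
\end{equation}

Now let $j\le J$. Write $\ket w=\sum_{a\le\chi}\ket{l_a}\ket{r_a}$ across the cut after group $j$. Then $Y_j$ lies in the complex span of the operators $\ket{r_a}\bra{r_b}$, a fixed space of real dimension at most $h$. Given $P_j$, $P_j'$ and the earlier groups, $Y_j$ is real-linear in $u^{(j)}$. Lemma~\ref{lem:sphere}, Jensen's inequality over $P_j,P_j'$, and \eqref{eq:iso} give
\[
\E\left[\hs{Y_j}\,\middle|\,Y_{j-1}\right]\le\left(1-\frac1{8(h+1)}\right)\frac{\sqrt{s_j}}{Q_j}\hs{Y_{j-1}} .
\]
For $j=J+1$ the same bound holds without the first factor, by \eqref{eq:iso}. Since $\prod_jQ_j=d/2$ and $8(h+1)\le12h$, we obtain $\E|\ev wW|\le e^{-J/(12h)}\cdot2\sqrt s/d$. Finally $J\ge N/h-1$ and $h\ge2$, so $e^{-J/(12h)}\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
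Let $s$ be the largest power of two with $s\le\min\{r,d/2\}$, so $s\ge r/2$. By Lemma~\ref{lem:hide} and averaging, we can fix $A,B$ with $\frac1n\sum_i\E\|W+W^\dagger\|_{\cM_i}\le4\kappa\sqrt s$, where the expectation is now over the seed only. Take $\tau=\min\{1,\gamma\sqrt s/(4\kappa)\}$ in \eqref{eq:hard}. Lemma~\ref{lem:couple} applies with $\zeta=2\kappa\tau/\sqrt s\le\gamma/2$, and makes the two inputs $\frac12$-close. So the error is at least $\tau$. This is the claimed bound, because $4\sqrt2\,e^{1/24}<6$.

For testing, take $s=d/2$ and compare $\eye/d$ with $(\eye+\tau(W+W^\dagger))/d$. These states are at trace-norm distance $\tau$, and Lemma~\ref{lem:couple} applies with $\zeta\le\gamma/4$. A test with error less than $\tau$ would need its two inputs to be at total variation distance at least $0.6$.
\end{proof}

\subsection{The leading constant at unrestricted depth}

\begin{proposition}\label{prop:constant}
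If $2r\le d$ and $\gamma n\ge50$, every non-adaptive tomography algorithm has error at least $\min\{1,1.9\gamma/\beta_r\}$.
\end{proposition}
\begin{proof}
Let $A$ and $B$ consist of two disjoint sets of $r$ columns of a Haar-random unitary. Decompose an arbitrary POVM $\cM$ into rank-one elements and use Lemma~\ref{lem:flat}. This gives $\E\|W+W^\dagger\|_\cM\le2r\beta_r$. Take $\tau=\min\{1,1.9\gamma/\beta_r\}$. For some fixed $A,B$, Lemma~\ref{lem:couple} applies to \eqref{eq:hard} with $\zeta=1.9\gamma$. Since $2\lfloor\gamma n\rfloor+1\ge1.98\gamma n$, the two inputs are within distance $0.96<0.98$.
\end{proof}

\begin{remark}\label{rem:clifford}
Clifford circuits fail at any depth, because they distinguish poorly in Pauli directions (cf.~\cite{KZG16}). For a stabilizer basis $\cM$, we have $\|P\|_\cM=d$ for $d-1$ of the $d^2-1$ non-identity Pauli operators $P$, and $\|P\|_\cM=0$ for the rest. So for some $P$, Lemma~\ref{lem:couple} applies to $(\eye\pm\tau P)/d$ with $\zeta=\tau/(d+1)$. The error at full rank is therefore at least $\min\{1,\gamma d/2\}$.
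\end{remark}

\section{Robust tomography algorithm}

We first derive the algorithms from Theorem~\ref{thm:norm}. That theorem is proved in Section~\ref{sec:norm}, using the designs of Section~\ref{sec:design}.

\subsection{Robust tomography with optimal error and copy complexity}\label{sec:yatracos}

Fix a distribution $\mu$ over circuits. Let $\p_\sigma$ be the law of $(U,x)$, where $U\sim\mu$ and $x$ is the outcome of measuring $U\sigma U^\dagger$ in the computational basis. Let $\cY_r$ be the family of sets
\[
\left\{(U,x):\ev x{U(AA^\dagger-BB^\dagger)U^\dagger}>0\right\},\qquad A,B\in\C^{d\times r},
\]
and write $\operatorname{d}_r(\p,\p')=\sup_{Y\in\cY_r}|\p(Y)-\p'(Y)|$.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Measure each copy with an independent circuit drawn from $\mu$.
\item Let $\hat\p$ be the empirical distribution of the $n$ corrupted pairs $(U,x)$.
\item Output a state $\hat\rho$ of rank at most $r$ that minimizes $\operatorname{d}_r(\p_{\hat\rho},\hat\p)$.
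\end{enumerate}
The minimum exists because the objective is continuous and the domain is compact.

\begin{lemma}\label{lem:yatracos}
Let $\omega_r=C\sqrt{(dr+\log(1/\delta))/n}$. With probability at least $1-\delta$, for every adversary,
\[
\operatorname{d}_r(\p_\rho,\hat\p)\le\gamma+\omega_r\qquad\text{and}\qquad\|\hat\rho-\rho\|_\mu\le4(\gamma+\omega_r).
\]
\end{lemma}
\begin{proof}
Whether a fixed point belongs to a set of $\cY_r$ is decided by the sign of a quadratic polynomial in $a=4dr$ real parameters. By Warren's bound, $M\ge a$ such polynomials have at most $(16eM/a)^a$ sign patterns~\cite{GJ95}. So $\cY_r$ has VC dimension $O(dr)$. For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies is $O(\sqrt{V/n})$~\cite[Theorem 8.3.23]{Ver18}. By McDiarmid's inequality, the clean empirical distribution is thus within $\omega_r$ of $\p_\rho$ in $\operatorname{d}_r$, with probability at least $1-\delta$. Corruption moves each frequency by at most $\gamma$. This proves the first claim.

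By minimality and the triangle inequality, $\operatorname{d}_r(\p_{\hat\rho},\p_\rho)\le2(\gamma+\omega_r)$. Both states have rank at most $r$, so the set on which the density of $\p_{\hat\rho}$ exceeds that of $\p_\rho$ belongs to $\cY_r$. Hence $\operatorname{d}_r(\p_{\hat\rho},\p_\rho)=\dtv(\p_{\hat\rho},\p_\rho)=\frac12\|\hat\rho-\rho\|_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu$ from Theorem~\ref{thm:norm}(b) with parameter $\eta/(4+\eta)$. The matrix $\hat\rho-\rho$ has at most $r$ eigenvalues of each sign. By Lemma~\ref{lem:flat}, $\|\hat\rho-\rho\|_\mu\ge\frac4{4+\eta}\beta_r\tn{\hat\rho-\rho}$. Now apply Lemma~\ref{lem:yatracos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The lower bound is Theorem~\ref{thm:lower} with $\chi=4^D$. For the upper bound, take $\mu$ from Theorem~\ref{thm:norm}(a). Lemma~\ref{lem:yatracos} gives
\[
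\tn{\hat\rho-\rho}\le\sqrt{2r}\hs{\hat\rho-\rho}\le20\sqrt{2r}\,\exp(CN2^{-cD})(\gamma+\omega_r).
\]
Let $n\to\infty$. Any two states are within distance $2$, which gives the other term of the minimum.
\end{proof}

\subsection{A polynomial-time algorithm}

\begin{theorem}\label{thm:poly}
There is a non-adaptive algorithm with measurements of depth $O(\log N)$ that, under $\gamma$-corruption, learns every state of rank at most $r$ with error $O(\gamma\sqrt r)$. It uses $n=O(d^2r\log d/\gamma^2)$ copies and $\mathrm{poly}(d,1/\gamma)$ time.
\end{theorem}

Take $\mu$ from Theorem~\ref{thm:norm}(a), with $D=O(\log N)$ so large that $\|\Delta\|_\mu\ge\frac16\hs\Delta$. By its construction below and Lemma~\ref{lem:design}, $\mu$ can be sampled in time $\mathrm{poly}(N)$.

\paragraph{Algorithm 2.}
\begin{enumerate}
\item Draw $L=\lceil Crd\log d\rceil$ circuits $U_1,\dots,U_L$ from $\mu$.
\item Measure each copy with $U_l$ for an independent uniform index $l$. Let $\mathbf q_\sigma$ be the law of $(l,x)$ for a state $\sigma$, and let $\hat{\mathbf q}$ be the corrupted empirical distribution.
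\item Output a state $\hat\rho$, of any rank, that minimizes $\|\mathbf q_{\hat\rho}-\hat{\mathbf q}\|_1$ up to an additive $\gamma$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Step 3 is a semidefinite program of size $\mathrm{poly}(d)$ over the set of states. Let $\hat\mu$ be uniform on $U_1,\dots,U_L$. For the analysis, draw independent uniform strings $x_l$ and put $\ket{v_l}=U_l^\dagger\ket{x_l}$. Then $\|\Delta\|_{\hat\mu}$ is the expectation of $\frac1L\sum_ld|\ev{v_l}\Delta|$ over the $x_l$. Let $s_l$ be independent random signs. Jensen's inequality, symmetrization and the contraction principle~\cite{Ver18} give
\[
\E\sup_{\Delta=\Delta^\dagger,\ \tn\Delta\le1}\big(\|\Delta\|_\mu-\|\Delta\|_{\hat\mu}\big)\le\frac2L\,\E\Big\|\sum_ls_l\,d\proj{v_l}\Big\|_{\rm op}=O\left(\sqrt{\frac{d\log d}L}+\frac{d\log d}L\right).
\]
The last step is the matrix Bernstein inequality~\cite{Tro15}: each summand has norm $d$, and its square has mean $d\,\eye$. By Markov's inequality, for large $C$ the supremum is at most $1/(24\sqrt r)$ with probability at least $0.995$. On this event, \eqref{eq:cone} shows that $\Delta=\hat\rho-\rho$ satisfies
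\[
\|\Delta\|_{\hat\mu}\ge\frac{\hs\Delta}6-\frac{\tn\Delta}{24\sqrt r}\ge\frac{\tn\Delta}{24\sqrt r}.
\]
There are $Ld$ possible pairs $(l,x)$, so the clean empirical distribution has expected $\ell_1$ error at most $\sqrt{Ld/n}$. Corruption adds at most $2\gamma$. With probability at least $0.995$, therefore,
\[
\|\Delta\|_{\hat\mu}=\|\mathbf q_{\hat\rho}-\mathbf q_\rho\|_1\le2\|\mathbf q_\rho-\hat{\mathbf q}\|_1+\gamma\le5\gamma+400\sqrt{Ld/n}.
\]
Taking $n=\lceil Ld/\gamma^2\rceil$ completes the proof.
\end{proof}

\subsection{Distinguishing power of shallow measurements}\label{sec:norm}

The blocks of our circuits come from the following lemma, proved in Section~\ref{sec:design}.

\begin{lemma}\label{lem:design}
For all $t\ge1$ and $m\ge2$ there is an exact $t$-design on a line of $m$ qubits that is supported on finitely many circuits of depth $O_t(m)$. The circuits and their weights can be found in randomized time $2^{O_t(m)}$.
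\end{lemma}

\begin{definition}[The ensemble $\mu_{k,t}$]\label{def:ensemble}
Let $N\ge3k$, $q=2^k$ and $p=q^{-1/3}$. Divide the line into $K=\lfloor N/(3k)\rfloor$ consecutive \emph{blocks} of between $3k$ and $6k$ qubits, with dimensions $Q_1,\dots,Q_K$. The \emph{bond} $(j,j+1)$ consists of the last $k$ qubits of block $j$ and the first $k$ qubits of block $j+1$, matched into $k$ pairs across the boundary.
\begin{enumerate}
\item Apply to each block an independent unitary from the $t$-design of Lemma~\ref{lem:design}.
\item Independently \emph{cut} each bond with probability $p$, and \emph{keep} it otherwise.
\item Measure the pairs of each kept bond in the Bell basis, and all other qubits in the computational basis.
\end{enumerate}
\end{definition}

Distinct bonds use disjoint qubits, and $O(k)$ layers of swaps make the pairs of a bond adjacent. So the depth is $O_t(k)$.

Fix a nonempty set $S$ of blocks, with total dimension $d_S$. For $T\subseteq S$, let $\partial_ST$ be the set of bonds between $T$ and $S\setminus T$. We write $\partial T$ when $S=[K]$. Suppose that the bonds inside $S$ are kept and the bonds leaving $S$ are cut. The qubits of $S$ are then measured in a random basis of their own. Let $\ket v$ be a uniformly chosen vector of this basis. For a Hermitian operator $X$ on $S$, put
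\[
f_X=d_S\ev vX .
\]
Let $\ket\phi$ be the product of $(\ket{00}+\ket{11})/\sqrt2$ on the pairs of the kept bonds and $\ket0$ on the other qubits of $S$. Every basis vector in step 3 differs from $\ket\phi$ by single-qubit Pauli operators. So, for moments of $f_X$ of order at most $t$, we may take $\ket v=(\bigotimes_{j\in S}V_j)\ket\phi$ with independent Haar-random $V_j$.

\begin{lemma}[Second moment]\label{lem:second}
If $t\ge2$, then $\E f_X^2\ge(1-1/q)^K\hs X^2$.
\end{lemma}
\begin{proof}
Expand $X=\sum_Pc_PP$ in Pauli operators, so that $\hs X^2=d_S\sum_Pc_P^2$. The law of $\ket v$ is invariant under Pauli operators, so cross terms vanish and $\E f_X^2=d_S^2\sum_Pc_P^2\,\E\ev vP^2$. It suffices to show that $\E\ev vP^2\ge(1-1/q)^K/d_S$ for every $P$.

Call the set $R$ of blocks on which $P$ is not the identity its support, and let $d_R$ be the dimension of $R$. By invariance under Clifford unitaries on each block, $\E\ev vP^2$ depends only on $R$. The span of the Pauli operators with support $R$ is invariant under conjugation by block unitaries. Hence the sum of $\ev vP^2$ over these operators equals the corresponding sum for $\ket\phi$. That sum is the number $n_R$ of elements of the stabilizer group of $\ket\phi$ with support $R$. There are at most $d_R^2$ Pauli operators with support $R$, so $\E\ev vP^2\ge n_R/d_R^2$.

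Let $a_j\ge q$ be the dimension of the qubits of block $j$ that lie in no kept bond, and let $e$ be the number of bonds inside $R$. Choose a non-identity $Z$-string on those qubits for each $j\in R$, and any of the $q^2$ stabilizers of each bond inside $R$. These choices give distinct stabilizers with support $R$. Therefore
\[
n_R\ge q^{2e}\prod_{j\in R}(a_j-1)\ge(1-1/q)^K\,d_R\,q^{-|\partial_SR|}.
\]
Each bond of $\partial_SR$ contains $k$ qubits of $S\setminus R$, so $d_Rq^{|\partial_SR|}\le d_S$. The claim follows.
\end{proof}

From now on set
\[
\theta=p/12,\qquad\lambda=\theta^{-2},\qquad\xi_i=i!\,\lambda/q=144\,i!\,p .
\]

\begin{lemma}[Higher moments]\label{lem:higher}
Let $S$ consist of $m$ maximal intervals of blocks. Suppose that $\hs X=1$ and
\begin{equation}\label{eq:marg}
\hs{\Tr_TX}\le\theta^{-|\partial_ST|}\qquad\text{for all }T\subseteq S .
\end{equation}
Let $1\le i\le t$ with $\xi_i\le\frac12$. Let $\mathcal C$ be the set of $\vec\pi\in(\cS_i)^S$ that are constant on each interval. Then
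\[
\Big|\E f_X^i-\sum_{\vec\pi\in\mathcal C}\Tr[P_{\vec\pi}X^{\otimes i}]\Big|\le(i!)^m\left(e^{3\xi_iK}-1\right)\qquad\text{and}\qquad|\E f_X^i|\le(i!)^me^{3\xi_iK}.
\]
\end{lemma}
\begin{proof}
Below, sums and products over $(j,j+1)$ range over the bonds inside $S$. The maximally entangled state $\ket\Phi$ of a bond satisfies $\bra\Phi^{\otimes i}(P_\sigma^\dagger\otimes P_{\sigma'}^\dagger)\ket\Phi^{\otimes i}=q^{-i}\Tr[P_\sigma^\dagger P_{\sigma'}]=G_q(\sigma,\sigma')$. Applying \eqref{eq:twirl} to each block gives
\begin{equation}\label{eq:expand}
\E f_X^i=\sum_{\vec\pi,\vec\sigma}\ \prod_{j\in S}G_{Q_j}^{-1}(\pi_j,\sigma_j)\prod_{(j,j+1)}G_q(\sigma_j,\sigma_{j+1})\ \Tr[P_{\vec\pi}X^{\otimes i}].
\end{equation}
The invertibility of $G_{Q_j}$ is checked below.

\emph{The traces.} Let $T_a=\{j:\pi_j(a)=a\}$. If the bond $(j,j+1)$ lies in $\partial_ST_a$, then $\pi_j^{-1}\pi_{j+1}$ moves $a$. A product of $\ell$ transpositions moves at most $2\ell$ points. Hence $\sum_a|\partial_ST_a|\le2\sum_{(j,j+1)}\dist(\pi_j,\pi_{j+1})$. By Lemma~\ref{lem:contract} and \eqref{eq:marg}, for every $\vec\sigma$,
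\begin{equation}\label{eq:trace}
\left|\Tr[P_{\vec\pi}X^{\otimes i}]\right|\le\prod_{(j,j+1)}\lambda^{\dist(\pi_j,\pi_{j+1})}\le\prod_{j\in S}\lambda^{2\dist(\pi_j,\sigma_j)}\prod_{(j,j+1)}\lambda^{\dist(\sigma_j,\sigma_{j+1})}.
\end{equation}
The second step uses the triangle inequality and the fact that a block meets at most two bonds.

\emph{The weights.} For $w\ge1$ define $\|H\|_{(w)}=\max_\sigma\sum_\pi|H(\pi,\sigma)|w^{\dist(\pi,\sigma)}$. This matrix norm is submultiplicative, again by the triangle inequality. Since $\lambda/q\le1$ and $Q_j\ge q^2$,
\[
\|G_q-I\|_{(\lambda)}\le i!\,\lambda/q=\xi_i,\qquad\|G_{Q_j}-I\|_{(\lambda^2)}\le i!\,\lambda^2/Q_j\le\xi_i .
\]
By the Neumann series, $G_{Q_j}$ is invertible and $\|G_{Q_j}^{-1}-I\|_{(\lambda^2)}\le\xi_i/(1-\xi_i)\le2\xi_i$.

\emph{Summation.} Write each matrix in \eqref{eq:expand} as $I+H$ and expand the products. The term that takes $I$ everywhere is $\sum_{\vec\pi\in\mathcal C}\Tr[P_{\vec\pi}X^{\otimes i}]$. We majorize all terms by replacing each $H$ with its entrywise absolute value, and each trace with the right side of \eqref{eq:trace}. In this majorant the all-$I$ term equals $(i!)^m$. To bound the whole majorant, first sum over each $\pi_j$, which gives a factor at most $1+2\xi_i$ per block. Then sum over the $\sigma_j$ from one end of each interval to the other. This gives a factor at most $1+\xi_i$ per bond and $i!$ per interval. The total is at most $(i!)^me^{3\xi_iK}$, which proves the second claim. Subtracting the all-$I$ term proves the first.
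\end{proof}

We now remove hypothesis \eqref{eq:marg} by passing to an extremal marginal.

\begin{lemma}[Extremal marginal]\label{lem:extremal}
Let $\mu=\mu_{k,t}$ with $t\ge4$ and $k\ge39$, and let $\Delta\ne0$ be traceless and Hermitian. Let $T^*\subseteq[K]$ maximize $\theta^{|\partial T|}\hs{\Tr_T\Delta}$, and put $b=|\partial T^*|$ and $S=[K]\setminus T^*$. Then $S\neq\emptyset$, the operator $X=\Tr_{T^*}\Delta/\hs{\Tr_{T^*}\Delta}$ satisfies \eqref{eq:marg}, and
\[
\|\Delta\|_\mu\ge5^{b-1}e^{-6000pK}\hs\Delta .
\]
\end{lemma}
\begin{proof}
Comparison with $T=\emptyset$ gives
\begin{equation}\label{eq:gain}
\hs{\Tr_{T^*}\Delta}\ge\theta^{-b}\hs\Delta>0 .
\end{equation}
Since $\Delta$ is traceless, this forces $S\ne\emptyset$. For $T\subseteq S$ we have $\partial(T\cup T^*)\subseteq\partial T^*\cup\partial_ST$. By maximality,
\[
\hs{\Tr_TX}\le\theta^{\,b-|\partial(T\cup T^*)|}\le\theta^{-|\partial_ST|},
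\]
which is \eqref{eq:marg}.

With probability at least $p^b(1-p)^K$, the set of cut bonds is exactly $\partial T^*$. The measurement basis is then a product of a basis of $S$ and a basis of $T^*$. Sum over the outcomes on $T^*$ and use the triangle inequality. This gives
\begin{equation}\label{eq:event}
\|\Delta\|_\mu\ge p^b(1-p)^K\hs{\Tr_{T^*}\Delta}\ \E|f_X| .
\end{equation}
Consecutive intervals of $S$ are separated by two bonds of $\partial T^*$, so their number $m$ is at most $1+b/2$. Since $k\ge39$, we have $\xi_4=3456p\le\frac12$. By \eqref{eq:berger} and Lemmas~\ref{lem:second} and~\ref{lem:higher},
\[
\E|f_X|\ge(1-1/q)^{3K/2}\;24^{-1/2-b/4}\;e^{-5184pK}.
\]
Insert this and \eqref{eq:gain} into \eqref{eq:event}. Using $p/\theta=12$ and $(1-p)^K(1-1/q)^{3K/2}\ge e^{-5pK}$, we get
\[
\|\Delta\|_\mu\ge24^{-1/2}\left(12\cdot24^{-1/4}\right)^be^{-6000pK}\hs\Delta .
\]
Finally, $24^{1/2}<5<12\cdot24^{-1/4}$.
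\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(a)]
Choose $C_0$ so that both $\mu_{k,4}$ and the $4$-design of Lemma~\ref{lem:design} on at most $6k$ qubits have depth at most $C_0k$. Let $k=\lfloor D/C_0\rfloor$.

If $k\ge39$ and $N\ge3k$, use $\mu_{k,4}$. Lemma~\ref{lem:extremal} proves the claim, because $pK\le N2^{-k/3}$. If $k\ge39$ and $N<3k$, use an exact $4$-design on all $N$ qubits, which gives $\|\Delta\|_\mu\ge\frac13\hs\Delta$.

If $k<39$, then $D$ is bounded by a constant. Measure each qubit in a uniformly random Pauli basis, with basis vectors $\ket{v_x}=\bigotimes_j\ket{v_{x,j}}$. Checking on Pauli operators gives the standard identity
\[
\Delta=\E\sum_x\ev{v_x}\Delta\bigotimes_j\left(3\proj{v_{x,j}}-\eye\right).
\]
Each factor has Hilbert--Schmidt norm $\sqrt5$, so $\|\Delta\|_\mu\ge5^{-N/2}\hs\Delta$. This suffices when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(b)]
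Take $t$ from Lemma~\ref{lem:moments-abs} with $\alpha=\eta/6$. Let $k=\lceil3\log_2(C_\eta N)\rceil$. If $N<3k$, then $N$ is bounded in terms of $\eta$, and a Haar-random unitary itself has depth $O_\eta(1)$. Otherwise use $\mu=\mu_{k,t}$. Since $pK\le1/C_\eta$, we can choose $C_\eta$ so that
\[
k\ge39,\qquad e^{-6000pK}\ge1-\eta/2,\qquad\xi_t\le\tfrac12,\qquad t!\left(e^{3\xi_tK}-1\right)\le1/t .
\]
Let $\hs\Delta=1$, and let $T^*$ and $b$ be as in Lemma~\ref{lem:extremal}. If $b\ge1$, that lemma and \eqref{eq:AE} give $\|\Delta\|_\mu\ge1-\eta/2\ge(1-\eta)\un\Delta$.

If $b=0$, then $T^*=\emptyset$, so $X=\Delta$ satisfies \eqref{eq:marg} on the single interval $S=[K]$. By \eqref{eq:gauss}, the sum over $\mathcal C$ in Lemma~\ref{lem:higher} is exactly $\E Z_\Delta^i$. Hence $|\E f_\Delta^i-\E Z_\Delta^i|\le1/t$ for all $i\le t$. Lemma~\ref{lem:moments-abs} and \eqref{eq:AE} give
\[
\E|f_\Delta|\ge\un\Delta-\eta/6\ge(1-\eta/2)\un\Delta .
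\]
By \eqref{eq:event}, $\|\Delta\|_\mu\ge(1-p)^K\,\E|f_\Delta|\ge(1-\eta/2)^2\un\Delta\ge(1-\eta)\un\Delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}\label{sec:design}

The reweighting method appears in~\cite{DCM26}. We include a proof of the form we need. For a distribution $\nu$ over $m$-qubit unitaries, let
\[
g(\nu)=\left\|(\E_\nu-\E_{\rm Haar})\,U^{\otimes2t}\otimes\bar U^{\otimes2t}\right\|_{\rm op},\qquad M=2^{tm}\ge4 .
\]
We use the following result of Brand\~ao, Harrow and Horodecki~\cite[Theorem 5]{BHH16}. A product of $T$ independent Haar-random two-qubit gates, each on a uniformly random edge of the line, has $g\le(1-c_t/m)^T$, where $c_t>0$ depends only on $t$.

\paragraph{A finite approximate design.} Take $T=O_t(m^2)$ so that $g\le M^{-9}$. If the circuit has depth at least $\ell$, it contains $\ell$ gates in time order, each overlapping the previous one. This has probability at most $\binom T\ell(3/(m-1))^{\ell-1}$, which is at most $m2^{-\ell}$ when $\ell\ge6eT/(m-1)$. So conditioning on depth $O_t(m)$ increases $g$ by at most $M^{-9}$.

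Let $\nu$ be the empirical distribution of $M^{24}$ draws from the conditioned law. The matrices $U^{\otimes2t}\otimes\bar U^{\otimes2t}$ have Hilbert--Schmidt norm $M^2$. By Chebyshev's inequality, sampling adds at most $M^{-9}$ to $g$ with probability at least $1-M^{-2}$. In that case $g(\nu)\le3M^{-9}\le M^{-8}$, and this condition can be checked directly.

\paragraph{Reweighting.} Let $\cF_j$ be the space of real functions in the complex span of the entries of $U^{\otimes j}\otimes\bar U^{\otimes j}$, with the norm $\|\cdot\|_2$ of $L^2(\mathrm{Haar})$. The space $\cF_t$ contains the constants, and products of two of its elements lie in $\cF_{2t}$. Each $\cF_j$ is translation invariant and has dimension at most $2^{4jm}$. The sum of squares of an orthonormal basis is therefore constant and equal to the dimension. So $\|F\|_\infty\le M^2\|F\|_2$ on $\cF_t$, and $\|F\|_\infty\le M^4\|F\|_2$ on $\cF_{2t}$.

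For $F\in\cF_{2t}$, Schur orthogonality shows that the function $V\mapsto\E_{U\sim\nu}F(UV)-\E_{\rm Haar}F$ has $L^2$ norm at most $g(\nu)\|F\|_2$. This function lies in $\cF_{2t}$. Evaluating it at $V=\eye$ gives
\begin{equation}\label{eq:quadrature}
|\E_\nu F-\E_{\rm Haar}F|\le M^{-4}\|F\|_2 .
\end{equation}
For $F\in\cF_t$ we have $\|F^2\|_2\le M^2\|F\|_2^2$, so \eqref{eq:quadrature} gives $\E_\nu F^2\ge\frac12\|F\|_2^2$. Thus $\E_\nu[FF']$ is an inner product on $\cF_t$. There is therefore $H\in\cF_t$ with
\[
\E_\nu[HF]=\E_\nu F-\E_{\rm Haar}F\qquad\text{for all }F\in\cF_t .
\]
Taking $F=H$ gives $\frac12\|H\|_2^2\le M^{-4}\|H\|_2$, and so $\|H\|_\infty\le2M^{-2}<1$. The measure $(1-H)\nu$ is positive and agrees with the Haar measure on $\cF_t$. It is thus an exact $t$-design with the same support as $\nu$. Its weights come from a linear system of size $M^{O(1)}$. \qed

\section{Robust state testing algorithm}\label{sec:testing}

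The tester collects data as in Algorithm 1 and compares it directly with the target. Using the notation of Section~\ref{sec:yatracos} with rank parameter $d$ and $\delta=0.2$, it accepts if and only if $\operatorname{d}_d(\p_{\rho_0},\hat\p)\le\gamma+\omega_d$.

\begin{corollary}
Let $\rho_0$ have rank at most $r$. With the depth-$D$ measurements of Theorem~\ref{thm:norm}(a) and $n=O(d^2/\gamma^2)$ copies, this tester has error $O(\gamma\sqrt r\exp(CN2^{-cD}))$ under $\gamma$-corruption.
\end{corollary}
\begin{proof}
Choose $n$ so that $\omega_d\le\gamma$, and assume the event of Lemma~\ref{lem:yatracos}. If $\rho=\rho_0$, the tester accepts. Conversely, if it accepts, then $\frac12\|\rho-\rho_0\|_\mu=\operatorname{d}_d(\p_\rho,\p_{\rho_0})\le4\gamma$. Theorem~\ref{thm:norm}(a) and \eqref{eq:cone} then give $\tn{\rho-\rho_0}\le80\gamma\sqrt r\exp(CN2^{-cD})$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that testing against the maximally mixed state obeys the same tradeoff as tomography. Error $O(\gamma\sqrt d)$ at all corruption levels takes depth $\Theta(\log N)$.

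\begin{thebibliography}{KKRT16}
\small
\bibitem[ABC+25]{ABC25} M.~Aliakbarpour, V.~Braverman, N.-H.~Chia, C.-Y.~Lin, Y.~Liu, A.~Oufkir, and Y.-C.~Shen. Shadow tomography against adversaries. arXiv:2512.05451, 2025.
\bibitem[ABCL25]{ABCL25} M.~Aliakbarpour, V.~Braverman, N.-H.~Chia, and Y.~Liu. Adversarially robust quantum state learning and testing. arXiv:2508.13959, 2025.
\bibitem[AE07]{AE07} A.~Ambainis and J.~Emerson. Quantum $t$-designs: $t$-wise independence in the quantum world. In \emph{CCC}, 2007.
\bibitem[Ber97]{Ber97} B.~Berger. The fourth moment method. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem[BHH16]{BHH16} F.~Brand\~ao, A.~Harrow, and M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Comm. Math. Phys.}, 346, 2016. arXiv:1208.0692.
\bibitem[Bil95]{Bil95} P.~Billingsley. \emph{Probability and Measure}. Third edition, Wiley, 1995.
\bibitem[CK25]{CK25} G.~Cho and D.~Kim. Sample-optimal single-copy quantum state tomography with shallow-depth measurements. arXiv:2509.12703, 2025.
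\bibitem[COK26]{COK26} G.~Cho, C.~Oh, and D.~Kim. Quantum state learning beyond approximate unitary designs. arXiv:2609.39994, 2026.
\bibitem[DCM26]{DCM26} Z.~Du, S.~Cheng, and X.~Ma. Low-depth random unitaries without ancillae. arXiv:2609.06528, 2026.
\bibitem[DCY+26]{DCY26} Z.~Du, S.~Cheng, H.~Ye, J.~Chen, X.~Yuan, and X.~Ma. Complexity-driven transitions in quantum observation. arXiv:2606.09765, 2026.
\bibitem[DL88]{DL88} D.~Donoho and R.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 16, 1988.
\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[HJ19]{HJ19} N.~Hunter-Jones. Unitary designs from statistical mechanics in random quantum circuits. arXiv:1905.12053, 2019.
\bibitem[KKRT16]{KKRT16} M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege. Stable low-rank matrix recovery via null space properties. \emph{Inf. Inference}, 5, 2016.
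\bibitem[KRT17]{KRT17} R.~Kueng, H.~Rauhut, and U.~Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.
\bibitem[KZG16]{KZG16} R.~Kueng, H.~Zhu, and D.~Gross. Distinguishing quantum states using Clifford orbits. arXiv:1609.08595, 2016.
\bibitem[LL24]{LL24} N.~LaRacuente and F.~Leditzky. Approximate unitary $k$-designs from shallow, low-communication circuits. arXiv:2407.07876, 2024.
\bibitem[LN22]{LN25} A.~Lowe and A.~Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438, 2022.
\bibitem[LW13]{LW13} C.~Lancien and A.~Winter. Distinguishing multi-partite states by local measurements. \emph{Comm. Math. Phys.}, 323, 2013.
\bibitem[MWW09]{MWW09} W.~Matthews, S.~Wehner, and A.~Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. \emph{Comm. Math. Phys.}, 291, 2009.
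\bibitem[NZ26]{NZ26} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.
\bibitem[SHH25]{SHH25} T.~Schuster, J.~Haferkamp, and H.-Y.~Huang. Random unitaries in extremely low depth. \emph{Science}, 389, 2025.
\bibitem[Tro15]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yat85]{Yat85} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.
\bibitem[Zha26]{Zha26} H.~Zhao. Minimax quantum state tomography with periodic Clifford measurements. arXiv:2610.00210, 2026.
\end{thebibliography}

\end{document}
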